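\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\T}{\mathbb{T}}
\newcommand{\D}{\mathbb{D}}

\begin{document}

\title{On the Number of Steps in Blaschke Unwinding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Blaschke unwinding, Polynomials, Value distribution, Potential theory}

\begin{abstract}
The Blaschke unwinding series of a polynomial of degree $n$ has at most $n+1$ terms, and experiments suggest that far fewer give a good approximation. We determine how many are needed in the worst case. For fixed $0<\varepsilon<1$, the number of terms required to approximate every polynomial $f$ of degree at most $n$ to within $\varepsilon\|f\|_{\infty}$ in $L^2$ of the unit circle is
$$\exp\big((\log n)^{1/3+o(1)}\big).$$
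In particular, no power of $\log n$ suffices. The upper bound remains valid with $\|f\|_p$ in place of $\|f\|_\infty$ for every fixed $p>2$. It therefore applies to random polynomials with i.i.d.\ centered coefficients that have a finite fourth moment.
\end{abstract}

\maketitle

\section{Introduction and main results}
This paper is about the speed of a nonlinear analogue of the power series. Let $f$ be a polynomial of degree at most $n$, let $\D$ be the open unit disk and $\T$ its boundary. Divide out the roots of $f$ in $\D$, subtract the value at the origin, and repeat:
$$f=B_0G_0,\qquad a_j=G_j(0)>0,\qquad G_j-a_j=B_{j+1}G_{j+1}.$$
Here $B_j$ is a finite Blaschke product and $G_j$ is a polynomial of degree at most $n-j$ without roots in $\D$. Once some $G_j$ is constant, we let all later $G_l$ and $a_l$ be $0$ and all later $B_l$ be $z$. The result is the \emph{unwinding series}
$$f=a_0B_0+a_1B_0B_1+a_2B_0B_1B_2+\dots$$
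Its terms are orthogonal, and the error after $k$ terms has modulus $|G_k|$ on $\T$. Norms are taken with respect to normalized Lebesgue measure on $\T$.

Steinerberger and Wu \cite{sw} single out the speed at which this error decays as the main question about the algorithm. In \cite{sumry} they ask what can be proved beyond termination after $n$ steps. Let $\mathcal N(n,\varepsilon)$ be the smallest $k$ such that
$$\|G_k\|_2\le\varepsilon\|f\|_\infty\qquad\mbox{for every polynomial $f$ of degree at most $n$.}$$

\begin{theorem}[Main Result]\label{main}
For every fixed $0<\varepsilon<1$,
$$\mathcal N(n,\varepsilon)=\exp\big((\log n)^{1/3+o(1)}\big)\qquad\mbox{as }n\to\infty.$$
\end{theorem}

For the power series the corresponding number is $n+1$. Theorem \ref{main} combines two more precise statements. The first says that unwinding is fast on every polynomial whose energy is not concentrated on a small set.

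\begin{theorem}[Upper bound]\label{upper}
Let $2<p\le\infty$ and $\varepsilon>0$. There is $C=C(p,\varepsilon)$ such that, for all sufficiently large $n$ and every polynomial $f$ of degree at most $n$,
$$\|G_k\|_2\le\varepsilon\|f\|_p\qquad\mbox{whenever}\qquad k\ge\exp\big(C(\log n)^{1/3}(\log\log n)^2\big).$$
\end{theorem}

The restriction $p>2$ is necessary: for $f=1+z+\dots+z^n$ one has $G_k=1+z+\dots+z^{n-k}$.

A polynomial of degree $n$ has only about $\log n$ dyadic scales, so one might expect a power of $\log n$ to be enough. The second statement shows that the algorithm can make essentially no progress for much longer.

\begin{theorem}[Lower bound]\label{lower}
There is $c>0$ such that, for all sufficiently large $n$, some polynomial $f$ of degree at most $n$ satisfies $\|f\|_\infty=1$, $\|f\|_2=1-o(1)$ and
$$a_j\le n^{-100}\qquad\mbox{for all}\qquad 0\le j\le\exp\Big(c\Big(\frac{\log n}{\log\log n}\Big)^{1/3}\Big).$$
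\end{theorem}

The two exponents differ by a power of $\log\log n$, and we do not know the correct power. We have made no attempt to optimize the dependence on $\varepsilon$. The polynomials in Theorem \ref{lower} are tuned to very high precision, so they do not conflict with the fast convergence seen in experiments.

\section{Earlier Work and an Application to Random Polynomials}
\textbf{Unwinding.} The series was proposed by Coifman and studied in the thesis of Nahon \cite{nahon}, whose experiments suggested exponential convergence for generic data. Qian \cite{qian} found it independently and proved convergence in $H^2$. His argument shows that the $L^2$ error never exceeds that of the power series. Coifman and Steinerberger \cite{cs} treated Sobolev spaces and asked for the gain over Fourier series to be quantified. Coifman and Peyri\`ere proved convergence in $H^p$, $1<p<\infty$, in \cite{cp} and considered the polydisk in \cite{cp2}. A heuristic for exponential convergence was given by Coifman, Steinerberger and Wu \cite{csw}. Lukianchikov, Nazarchuk and Xue \cite{lnx} obtained exponential convergence for a modified algorithm in which the radius of the disk changes from step to step. For the original algorithm, these works give no better bound than $\mathcal N(n,\varepsilon)=O(n)$.

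Our starting point is the analysis of a single step in \cite{sw}. There the solutions of $p_n(z)=p_n(0)$, for $p_n$ with i.i.d.\ roots, are located by comparing $\log|p_n|$ with its value at the origin. In effect, subtracting $p_n(0)$ replaces $\log|p_n|$ by $\max(\log|p_n|,\log|p_n(0)|)$. We study how often this rule can fail when the step is iterated on an arbitrary polynomial.

\medskip
\textbf{Random polynomials.} For white noise the power series needs a number of terms proportional to $n$ to capture a fixed share of the energy. Theorem \ref{upper} gives the following.

\begin{corollary}\label{cor}
Let $f=\sum_{j=0}^nX_jz^j$, where the $X_j$ are i.i.d., $\mathbb EX_0=0$ and $0<\mathbb E|X_0|^4<\infty$. If $\gamma>1/3$ and $k=\lceil\exp((\log n)^\gamma)\rceil$, then $\|G_k\|_2/\|f\|_2\to0$ in probability as $n\to\infty$.
\end{corollary}

We do not know whether, for such polynomials and fixed accuracy, a number of terms independent of $n$ is enough.

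\section{Proofs}
We prove Theorem \ref{upper} in \S 3.1--3.4 and Theorem \ref{lower} in \S 3.5--3.6. The two arguments are independent, but the same picture is behind both.

Think of the graph of $\log|G_j|$ over $\T$ as a landscape. Its mean height is $\log a_j$. A typical step floods the landscape up to that height, which raises the mean, so the coefficients grow until they remove energy. The exception occurs where $G_j$ is extremely close to $a_j$: there the step digs a new hole and the mean drops. A new hole may contain places where the same accident happens later, so the algorithm can be made to traverse a binary tree of height $m$. The $2^m$ branches need disjoint sets, of measure about $e^{-m}$. To make up for this, each level of nesting multiplies the depth of the holes by about $e^m$, and depths reach $e^{m^2}$. Each level also costs a factor in the degree comparable to the depth. This gives $\log n\approx m^3$.

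Write $\Theta_{ij}=B_{i+1}\cdots B_j$ and $\Theta_{ii}=1$. For $i<j$ we have $\Theta_{ij}(0)=0$ and
\begin{equation}\label{id}
G_i=\sum_{l=i}^{j-1}a_l\Theta_{il}+\Theta_{ij}G_j .
\end{equation}
With $A=a_i+\dots+a_{j-1}$, this gives
\begin{equation}\label{mono}
\big||G_j|-|G_i|\big|\le A\ \mbox{ on }\T,\qquad |G_j|\ge|G_i|-A\ \mbox{ in }\D,\qquad \|G_j\|_2^2=\|G_i\|_2^2-\sum_{l=i}^{j-1}a_l^2.
\end{equation}
We put $u_j=\log|G_j|$ and $h_j=-\log a_j$, and write $P_z[\cdot]$ for the Poisson integral at $z$. Thus $u_j(z)=P_z[u_j]$ and $u_j(0)=-h_j$. The standard facts on maximal and conjugate functions that we use can be found in \cite{garnett}.

\subsection{Two Lemmata on Flooding}
Throughout \S 3.1--3.4, $L=\log n$ and $|\cdot|$ denotes normalized measure on $\T$. Theorem \ref{upper} will follow from the next statement.

\begin{proposition}\label{prop}
Let $0<\delta<1$ and $\eta=\delta/400$. There is $C_0=C_0(\delta)$ such that the following holds for large $n$, with $K=\lceil\exp(C_0L^{1/3}(\log L)^2)\rceil$. If $\deg G_0\le n$, $\|G_0\|_\infty\le n$ and the set $E=\{\zeta\in\T:|G_0(\zeta)|\ge1\}$ has measure at least $\delta$, then $a_j>K^{-1/\eta^2}$ for some $j<K$.
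\end{proposition}

We argue by contradiction and assume, until the proposition is proved, that
$$h_j\ge H:=\eta^{-2}\log K\qquad(0\le j<K).$$
These indices $j$ are called \emph{steps}, and a \emph{run} is a set of consecutive steps. Constants $c,C$ depend on $\delta$ but not on $C_0$, and $n$ is large in terms of both. We use freely that $K\le e^{\eta^2x}$ for $x\ge H$.

By \eqref{mono}, $|G_j|\ge0.9$ on $E$ and $\|G_j\|_\infty\le2n$ for $j\le K$. Since $G_j$ has no roots in $\D$, we have $a_j\ge2^{-n}\|G_j\|_\infty$, so $h_j\le n$.

Call a radius \emph{good} if $P_z[1_E]\ge100\eta$ for all $z$ on it. By the rising sun lemma, on a set of measure at least $\delta/2$ all forward averages of $1_E$ are at least $\delta/2$. One half of the Poisson kernel is a mixture of such averages, so the good radii have measure at least $\delta/2$. On a good radius,
\begin{equation}\label{good}
P_z[\max(u_j,-x)]\ge-(1-99\eta)x\qquad(x\ge H,\ j\le K).
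\end{equation}
We parametrize radii by the hyperbolic distance $t(z)=\log\frac{1+|z|}{1-|z|}$ from the origin. A good radius ends in $E$. By Bernstein's inequality, its point of modulus $1-n^{-3}$ satisfies $u_j\ge-1$ for all $j\le K$, and this point has $t\le4L$.

The first lemma is Nevanlinna's argument for the second main theorem \cite{hayman}, with a base point adapted to $G_j$.

\begin{lemma}\label{flood}
Let $j$ be a step, and suppose that $u_j(z_0)\ge1-h_j$ and $t(z_0)\le4L$. For every $s\ge0$ there is $z'\in[0,z_0]$ with $t(z')\le\max(t(z_0)-s,0)$ and
$$u_{j+1}(z')\ge P_{z'}[\max(u_j,-h_j)]-CLe^s.$$
\end{lemma}

\begin{proof}
Write $G=G_j$ and $a=a_j$. By the mean value theorem there is $z\in[0,z_0]$ with $|G'(z)/G(z)|\ge1$. A nonzero polynomial $q$ of degree at most $n$ satisfies $\int_\T|q'/q|^{1/2}\le Cn$, and the Poisson kernel at $z$ is at most $n^4$. Jensen's inequality gives $P_z[\log^+|q'/q|]\le CL$.

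Since $G'/G\in H^{1/2}$, we have $P_z[\log|G'/G|]\ge0$, and hence also $P_z[\log^+|G/G'|]\le CL$. The identity
$$\frac a{G-a}=\frac{G'}{G-a}\cdot\frac G{G'}-1$$
now shows that $d=\log^+|a/(G-a)|$ satisfies $P_z[d]\le CL$. On $\T$ we have $u_{j+1}\ge\max(u_j,-h_j)-d-\log2$. Move from $z$ towards the origin by the distance $\min(s,t(z))$ and apply Harnack's inequality to the Poisson integral of $d$.
\end{proof}

We say that a step $i$ lies in \emph{window} $k$ if $(1+\eta)^k\le h_i<(1+\eta)^{k+1}$. At most $CL$ windows occur. A step $i<j$ is an \emph{ancestor} of $j$ if no step strictly between them lies in a lower window than $i$. The \emph{digit} $d_k(j)$ is the number of ancestors of $j$ in window $k$. Directly from the definition,
\begin{equation}\label{digit}
d_k(i)<d_k(j)\quad\mbox{if $i<j$ and $k$ is the lowest window met by the steps $i,\dots,j-1$.}
\end{equation}

\begin{lemma}\label{anc}
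For every step $j$ we have $\sum\log h_i\le CL$, where the sum is over the ancestors $i$ of $j$ with $h_i\ge L^2$.
\end{lemma}

\begin{proof}
Fix a good radius and go through these ancestors in increasing order. Suppose that $u_i(z_0)\ge1-h_i$ at a point of the radius with $t(z_0)\le4L$. Such a point exists for the first ancestor. Lemma \ref{flood} with $e^s=h_i^{1/3}$, together with \eqref{good}, gives $z'$ with $u_{i+1}(z')\ge-(1-98\eta)h_i$.

All steps $l$ with $i<l<j$ have $h_l\ge(1-\eta)h_i$, so their coefficients sum to at most $e^{-(1-2\eta)h_i}$. If there is a next ancestor $i'$, then \eqref{mono} gives
$$u_{i'}(z')\ge-(1-97\eta)h_i\ge1-h_{i'}.$$
In particular $z'\ne0$, so $t(z')\le t(z_0)-\frac13\log h_i$, and we continue from $z'$. Thus all terms but the last sum to at most $12L$. The last is at most $L$.
\end{proof}

For $H\le x\le X\le\infty$, let $T(x,X)-1$ be the largest number of steps with $h_j<X$ in a run on which $h_j\ge x$ throughout. Cutting such a run at its steps with $h_j<x'$ shows that
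\begin{equation}\label{sub}
T(x,X)\le T(x,x')\,T(x',X)\qquad(x\le x'\le X).
\end{equation}
Our aim is to bound $T(H,\infty)=K+1$. By \eqref{digit}, the steps counted by $T(x,X)$ are distinguished by their digits in the windows that meet $[x,X)$. If $x\ge2L^2$, these digits sum to at most $CL/\log x$ by Lemma \ref{anc}. Counting the possible digit vectors gives
\begin{equation}\label{easy}
\log T(x,X)\le C\log L\cdot\Big(1+\min\Big\{\log\frac Xx,\ \frac L{\log x}\Big\}\Big)\qquad(x\ge2L^2).
\end{equation}
This is sufficient outside two ranges of $x$, which we treat next.

\subsection{Very Small Coefficients}
\begin{lemma}\label{mid}
If $L^{1/3}\log L\le\Lambda\le L^{2/3}$, then $\log T(e^\Lambda,e^{2\Lambda})\le CL^{1/3}\log L$.
\end{lemma}

\begin{proof}
Fix a run on which $h_j\ge e^\Lambda$. Put $\mu=\exp(-\Lambda L^{-1/3})$, so that $\exp(-L^{1/3})\le\mu\le1/L$. Let $V_j=\{\zeta\in\T:u_j(\zeta)\le-h_j/4\}$. Call a step \emph{heavy} if $h_j<e^{2\Lambda}$ and $|V_j|>\mu$. It suffices to bound two numbers by $\exp(CL^{1/3}\log L)$: the number of steps with $h_j<e^{2\Lambda}$ in a subrun without heavy steps, and the number of heavy steps.

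\emph{1. Subruns without heavy steps.} Let $i$ minimize $h_i$ in such a subrun. We may assume $h_i<e^{2\Lambda}$, and then $|V_i|\le\mu$. By the weak type maximal inequality there is a good radius on which $P_z[1_{V_i}]\le C\mu$.

Let $x\ge h_i$, and consider a part of the subrun on which $h_j\ge x$. By \eqref{mono}, $u_j\ge-x/4-1$ on $\T\setminus V_i$. If in addition $h_j<x\mu^{-1/2}$, then on our radius
$$P_z[\max(u_j,-h_j)]\ge-x/4-1-C\mu^{1/2}x\ge-x/3.$$
At such a step, apply Lemma \ref{flood} with $s=1$ to a point where $u_j\ge-x/2$. At the resulting point $u_{j+1}\ge-2x/5$, so $u_l\ge-x/2$ there for all later steps $l$ of the part. If there is a later step, this point is not the origin, so $t$ has decreased by at least $1$. Hence the part has at most $4L+1$ steps with $h_j<x\mu^{-1/2}$.

Use this with $x=h_i\mu^{-k/2}$ for $0\le k\le2L^{1/3}$ and multiply as in \eqref{sub}. The subrun has at most $(4L+2)^{2L^{1/3}+1}$ steps with $h_j<e^{2\Lambda}$.

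\emph{2. Heavy steps.} At the cost of a factor $L$, we count only those with $x\le h_j<2x$ for one value $x\ge e^\Lambda$. By \eqref{easy}, $T(x/8,2x)\le L^C$. At the cost of a further factor $L^C$, we may therefore pass to a family $\mathcal F$ of heavy steps, any two of which are separated by a step with $h_l<x/8$.

Suppose that $i<j$ belong to $\mathcal F$ and $|V_i\cap V_j|\ge\mu^2/2$. Let $h_*=\min_{i\le l<j}h_l$, so that $e^\Lambda\le h_*<x/8$. For $4\mu^{-2}\log K\le b\le\eta h_*/2$, let $S_b$ be the sum of $a_l\Theta_{il}$ over those $i\le l<j$ with $h_l\le h_*+2b$, and let $l_b$ be the last such index. It is an ancestor of $j$. We have $|S_b|\le Ke^{-h_*}$ on $\T$, while \eqref{id} gives
$$|S_b|\le2e^{-x/4}+Ke^{-h_*-2b}\le e^{-h_*-b}\qquad\mbox{on }V_i\cap V_j.$$
On $\T$, $S_b$ has the same modulus as the holomorphic function $\sum a_l\Theta_{l\,l_b}$, whose value at $0$ is $a_{l_b}$. Therefore $-h_{l_b}\le\int_\T\log|S_b|\le-h_*+\log K-b\mu^2/2$, and so
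$$b\mu^2/4\le h_{l_b}-h_*\le2b.$$
Letting $b$ run through a geometric progression of ratio $10\mu^{-2}$ produces at least $cL^{1/3}$ distinct ancestors of $j$. If $k$ is the window of $h_*$, then
\begin{equation}\label{mark}
d_k(j)+d_{k+1}(j)\ge cL^{1/3},
\end{equation}
and $d_k(i)\ne d_k(j)$ by \eqref{digit}.

Say that a window $k$ with $(1+\eta)^k\ge e^\Lambda/2$ is \emph{marked} for $j$ if \eqref{mark} holds. By Lemma \ref{anc}, each $j$ has at most $CL^{2/3}/\Lambda\le CL^{1/3}$ marked windows. Sort $\mathcal F$ according to the marked windows and the digits in them. There are at most $\exp(CL^{1/3}\log L)$ classes. By what we just proved, $|V_i\cap V_j|<\mu^2/2$ for distinct members of a class. Since $|V_j|>\mu$, the Cauchy--Schwarz inequality shows that a class has at most $2/\mu$ members.
\end{proof}

\subsection{Moderately Small Coefficients}
When $h_j$ is smaller than $L$, the error term in Lemma \ref{flood} is too large. Instead we use many consecutive steps at once.

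\begin{lemma}\label{bottom}
If $H\le x\le2L^2$, then $\log T(x,(1+\eta)x)\le CL^{1/3}\log L$.
\end{lemma}

\begin{proof}
Put
$$\omega=\exp(-L^{1/3}),\qquad N=\lceil L^{11}\rceil,\qquad \tau=e^{-(1+\eta)x},\qquad \sigma=e^{-(1-10\eta)x}.$$
Suppose that a run with $h_j\ge x$ can be cut into $\lceil\omega^{-13}\rceil$ subruns, each having at least $N^m$ steps with $a_j>\tau$. It suffices to prove $m\le CL^{1/3}$. The coefficients of the whole run sum to at most $\sigma/K$, and $K\ge\omega^{-100}$. Harnack's inequality for $\log(2n)-u_l$ gives
\begin{equation}\label{grad}
(1-|w|)|\nabla u_l(w)|\le CL^2\qquad\mbox{wherever }u_l(w)\ge-2x.
\end{equation}

\emph{1. A base point.} Let $\Phi_j(z)=\log(\sigma+|G_j(z)|+\sum_{l<j}a_l)$, the sum being over steps of the run. By \eqref{mono} it increases with $j$, and it lies in $[-x,2L]$. By averaging, there are one subrun $\{i,\dots,j-1\}$ and a set $\mathcal R$ of good radii, of measure at least $\delta/4$, such that $\int_0^{4L}(\Phi_j-\Phi_i)\,dt\le CL^3\omega^{13}$ on each radius in $\mathcal R$. We fix this subrun.

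Along a good radius $u_i$ passes from at most $-x$ to at least $-1$. By \eqref{grad}, $\sigma\le|G_i|\le e\sigma$ on a set of parameters $t\le4L$ of length at least $cL^{-2}$. Hence each radius in $\mathcal R$ contains a point $z$ of this set with $\Phi_j(z)-\Phi_i(z)\le CL^5\omega^{13}$. By \eqref{id} and \eqref{mono},
\begin{equation}\label{base}
\sigma/2\le|G_l(z)|\le3\sigma\quad(i\le l\le j),\qquad|\Theta_{ij}(z)|\ge1-\omega^{12}.
\end{equation}

\emph{2. Every $G_l$ takes small values.} For such a point $z$, let $g(z,w)$ be the Green function of $\D$ and
$$d\lambda=g(z,w)(1-|w|)^{-2}\,dA(w)\qquad\mbox{on }\{|w|\le1-n^{-10}\}.$$
After a M\"obius map sending $z$ to $0$, the measure $\lambda$ is dominated by a rotation invariant measure of mass $CL$. We claim that for $i\le l\le j$ and $e^{-(1+2\eta)x}\le r\le\sigma/K$,
\begin{equation}\label{green}
\int_{\{r\le|G_l|\le er\}}(1-|w|)^2|\nabla u_l|^2\,d\lambda\ge\eta x.
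\end{equation}
Let $\phi$ be the convex function with $\phi''=1_{[\log r,\,1+\log r]}$ that vanishes near $+\infty$. Then $\phi(u_l(z))=0$. By \eqref{good} and \eqref{base},
$$P_z[\phi(u_l)]\ge P_z[\max(u_l,\log r)]-u_l(z)\ge86\eta x.$$
By Green's formula the left side equals $\frac1{2\pi}\int_\D\phi''(u_l)|\nabla u_l|^2g(z,w)\,dA$. On $|w|>1-n^{-10}$ we have $g\le Cn^{-6}$. Also $\int_\D\phi''(u_l)|\nabla u_l|^2dA\le2\pi n$, because $G_l$ takes each value at most $n$ times. This proves \eqref{green}.

\emph{3. An almost rigid polygon.} Put $R_l=\Theta_{il}G_l$, so that $R_l-R_{l+1}=a_l\Theta_{il}$. For a run $J\subset\{i,\dots,j-1\}$, let $W(J)=\sum_{l\in J}a_l$ be its \emph{weight}. Its \emph{vertices} are the indices $l$ and $l+1$ with $l\in J$. For two vertices $l,l'$ of $J$ and $Y=R_l-R_{l'}$, Minkowski's inequality and \eqref{base} give
$$P_z\big[|Y-Y(z)|^2\big]\le2\omega^{12}W(J)^2,\qquad P_z\big[|\Theta_{ij}-\Theta_{ij}(z)|^2\big]\le2\omega^{12}.$$
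Call $w$ \emph{regular} for $(J,l,l')$ if $|Y-Y(z)|\le\omega^3W(J)$ and $|\Theta_{ij}|\ge1/2$ throughout the hyperbolic unit disk about $w$. Move $z$ to $0$ and use the $L^2$ bound for the nontangential maximal function. This shows that the other points have $\lambda$-measure at most $CL\omega^6$. By \eqref{grad}, \eqref{green} still holds with $\eta x/2$ on the right if we keep only the points regular for any given $L^{30}$ triples.

\emph{4. A run $J$ of weight $W\ge\tau K^{-2}$ has fewer than $N$ steps with $a_l\ge\omega W$.} Suppose it has $N$ such steps. For $l<l'$, the function $1/(1-\Theta_{ll'})$ has positive real part and equals $1$ at $0$. Its radial maximal function is therefore bounded in $L^{1/2}$ by an absolute constant. Since $N^2\omega^{1/2}\to0$, we can choose the radius in $\mathcal R$ so that $|1-\Theta_{ll'}(z)|>\omega$ for all pairs of these $N$ steps.

Let $r=\omega^3W$. For each of the at most $2N$ vertices $l$ of these steps, consider the points of $\{r\le|G_l|\le er\}$ that are regular for all pairs of such vertices. By \eqref{green} and \eqref{grad}, this set has $\lambda$-measure at least $L^{-4}$. If the sets for $l$ and $l'$ meet, then $|R_l(z)-R_{l'}(z)|<7r$. Hence the points $R_l(z)$ are covered by $CL^5$ disks of radius $7r$.

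Since $N\ge L^{11}$, two of the steps, $l<l'$, start in the same disk and end in the same disk. Then $|a_l\Theta_{il}(z)-a_{l'}\Theta_{il'}(z)|\le28r$. With \eqref{base} this gives $|1-\Theta_{ll'}(z)|\le C\omega^2$, a contradiction.

\emph{5. A run $J$ of weight at least $\tau$ has a step with $a_l>W(J)/(2N)$.} Call a nonempty run \emph{flat} if it has no step that large relative to its weight. Suppose that some flat run has weight at least $\tau$. Among all flat runs choose $J$ maximizing $W(J)/(\#J)^2$. Its weight $W$ is at least $\tau K^{-2}$.

By part 4, its steps with $a_l\ge\omega W$ number fewer than $N$, and by flatness they weigh at most $W/2$. Removing them leaves a run of weight at least $W/(2N)$ with all $a_l<\omega W$. That run contains $4N$ disjoint runs of weight at least $W/(10N^2)$. All of them are flat, and the shortest contradicts the choice of $J$.

\emph{6. Conclusion.} Start with $J_0=\{i,\dots,j-1\}$. Given $J_k$, remove its steps with $a_l\ge\omega W(J_k)$, and let $J_{k+1}$ be the remaining run with the most steps satisfying $a_l>\tau$. By part 4, $J_k$ has at least $N^{m-k}$ such steps for $0\le k\le m$. By part 5,
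$$\tau\le W(J_{k+1})\le2N\omega W(J_k)\qquad(0\le k<m).$$
Since $W(J_0)\le Ke^{-x}$, it follows that $mL^{1/3}\le x$.

Fix any $z$ as in \eqref{base} and a vertex $l$ of $J_m$. By part 5, one of the two vertices $l_k$ of the largest step of $J_k$ satisfies
$$W(J_k)/(5N)\le r_k:=|R_l(z)-R_{l_k}(z)|\le W(J_k).$$
The sets $\{r_k\le|G_l|\le er_k\}$ are therefore disjoint. Let $w$ belong to the $k$-th set and be regular for $(J_k,l,l_k)$. On the hyperbolic unit disk about $w$, the function $R_l/(R_l-R_{l_k})$ is holomorphic and omits $0$ and $1$. Its modulus at $w$ is at most $2e$. By Schottky's theorem \cite{hayman}, such a function is bounded by an absolute constant on the disk of half the radius. There $|G_l|\le Cr_k$, so Harnack's inequality gives $(1-|w|)|\nabla u_l(w)|\le C$.

By \eqref{green}, each of these sets has $\lambda$-measure at least $cx$. Hence $mx\le CL$. Together with $mL^{1/3}\le x$, this gives $m\le CL^{1/3}$.
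\end{proof}

\subsection{Proof of Theorem \ref{upper}}
\begin{proof}[Proof of Proposition \ref{prop}]
Split $[H,\infty)$ at $2L^2$, $\exp(L^{1/3}\log L)$ and $\exp(L^{2/3})$. The first range is covered by $O(\log L)$ applications of Lemma \ref{bottom}, and the third by $O(\log L)$ applications of Lemma \ref{mid}. The second and fourth are covered by \eqref{easy}. By \eqref{sub}, $\log(K+1)\le CL^{1/3}(\log L)^2$ with $C$ independent of $C_0$. This is a contradiction if $C_0>C$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
We may assume $p<\infty$ and $\|f\|_p=1$. By \eqref{id}, $G_k$ is the Riesz projection of $\overline{B_0\cdots B_k}\,f$. Hence $\|G_k\|_p\le C_p$, as observed in \cite{cp}. If $\|G_k\|_2>\varepsilon$, H\"older's inequality gives $|G_k|\ge\varepsilon/2$ on a set of measure at least $\delta=\delta(p,\varepsilon)$. Also $\|G_k\|_\infty\le\sqrt{n+1}$.

Apply Proposition \ref{prop} to $2G_k/\varepsilon$. By \eqref{mono},
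$$\|G_{k+K}\|_2^2\le\|G_k\|_2^2-\tfrac14\varepsilon^2K^{-2/\eta^2}.$$
This can happen for at most $4\varepsilon^{-2}K^{2/\eta^2}$ consecutive multiples $k$ of $K$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
We have $\mathbb E\|f\|_4^4=O(n^2)$, and $\|f\|_2^2/n\to\mathbb E|X_0|^2$ in probability. So $\|f\|_4/\|f\|_2$ is bounded in probability, and Theorem \ref{upper} applies with $p=4$.
\end{proof}

\subsection{An Arrangement of Arcs}
We turn to the lower bound, and the notation introduced in \S 3.1--3.4 is no longer in force. From now on $|\cdot|$ denotes arclength for subsets of $\T$, constants are absolute, and $o(1)$ refers to a large integer $m$.

Let $\mathcal T$ be the tree of binary words $w$ of length $|w|\le m$. We write $v\prec w$ if $v$ is a proper prefix of $w$. We write $v<w$ for the lexicographic order, in which a prefix comes first. Let $\rho$ be the power of two in $[m^{-3},2m^{-3})$. Put $\mu_w=\rho^{6|w|+6}$ if $w$ ends in $0$, and $\mu_w=\rho^{6|w|+3}$ otherwise. Define
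$$b_\emptyset=2^m,\qquad b_{v1}=100\,b_v,\qquad b_{v0}=100\,b_{v1}/\mu_{v1},\qquad\alpha_v=e^{-b_v}.$$
The first coefficients of our polynomial will be close to the numbers $\alpha_v$, in lexicographic order. Let $D$ be the least power of two exceeding $10^{m+10}\max_vb_v/\mu_v$, and put $R=D^{100}$. Then $\log R=O(m^2\log m)$.

We need arcs labelled by words. At step $v$, holes will be dug on the arcs whose labels extend $v$, while the holes on the arcs labelled $v$ will be flooded.

\begin{lemma}\label{geo}
There is a finite family of disjoint arcs, called cells, of total length $o(1)$ and with the following properties. Each cell $I$ has a label $w\in\mathcal T$ and a scale $\ell_I$ with $\ell_I/D\le|I|\le\ell_I$, and
$$t_{I,k}:=\ell_IR^{3(k-|w|)}\ge R^{-16m}\qquad(-1\le k\le|w|).$$
Let $Z_w$ be the union of the cells labelled $w$, and let $\mathcal P_v$ be the family of cells with labels $w\succ v$. For every $v\in\mathcal T$, the complement of $\bigcup\mathcal P_v$ is partitioned into arcs $Q$, each consisting of $\sqrt R$ equal arcs of length at least $R^{-16m}$, called $v$-tiles, such that:
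\begin{enumerate}
\item[(a)] Each cell outside $\mathcal P_v$ lies in one $v$-tile. In every $v$-tile the density of $Z_v$ is between $\mu_v/2$ and $1/100$. If $v=q1$ and $w\succeq q0$, the density of $Z_w$ in every $v$-tile is at most $2\rho^{-1}4^{|w|-|v|}\mu_w$.
\item[(b)] Each $I\in\mathcal P_v$ is adjacent on both sides to $v$-tiles of length $t_{I,|v|}$. If $I\in\mathcal P_v$ and the tiles of $Q$ have length $t$, then either $t=t_{I,|v|}$ or $\operatorname{dist}(Q,I)\ge10\sqrt R\,t$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{1. Construction.} A \emph{tile} is an arc carrying a prefix-closed set $\mathcal S\subset\mathcal T$. If $\mathcal S$ is nonempty, the tile also has a \emph{favored length}, which is the length of some leaf of $\mathcal S$. Let $\mathcal S^-$ be $\mathcal S$ without its leaves. We start by cutting $\T$ into $R^2$ equal tiles carrying $\mathcal T$. A tile of length $\ell$ with nonempty $\mathcal S$ is subdivided as follows.

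Suppose first that $\mathcal S$ has several leaves. Group them into classes by length. If the class of longest leaves has more than one word, \emph{split} it in two according to the last position at which its words are not all equal. Each class $\mathcal C$ receives a subarc, its \emph{block}. The block is filled with tiles of length $\ell R^{-2}$ that carry $\mathcal S^-\cup\mathcal C$ and favor the length of the words in $\mathcal C$. Before, between and after the blocks we place \emph{buffers} of length $\rho\ell$. They are filled with tiles of length $\ell R^{-3}$ that carry $\mathcal S^-$, with any favored length. Blocks of classes that are not of the favored length have length $\rho\ell$. The one or two remaining blocks share the rest equally.

Suppose now that $\mathcal S$ has a single leaf $w$. We put a cell $I$ with label $w$ and scale $\ell$ in the middle of the tile. The two remaining arcs are buffers, filled as before. The ratio $|I|/\ell$ is the power of two in $(\mu_w\beta_w/2,\mu_w\beta_w]$, where $\beta_w$ is defined as follows. For a tile carrying $w$, the number $1/\beta_w$ is the product, over all earlier tiles containing it, of the proportion of that tile occupied by children that carry $w$.

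\emph{2. The number of generations.} For words $x,y$, neither a prefix of the other, let $k(x,y)\le\min(|x|,|y|)$ be the last position at which they differ. Consider the height of $\mathcal S$ plus the maximum of $|x|+|y|+k(x,y)$ over such pairs in $\mathcal S$. This quantity is at most $4m$. We claim that it decreases in each generation as long as several leaves remain.

The height drops unless a class $\mathcal C$ of longest leaves is kept. In that case, a pair with $x\in\mathcal S^-$ had a larger value in $\mathcal S$, obtained by extending $x$. A pair inside $\mathcal C$ has a smaller value than a pair separated by the split. This proves the claim. Once there is a single leaf, at most $m+1$ subdivisions follow. So there are at most $5m+1$ subdivisions in all, which gives the lower bounds on lengths.

\emph{3. Densities.} Along nested tiles carrying $w$, the first subdivision in which $w$ is a leaf contributes a factor at most $1/\rho$ to $\beta_w$. From then on $|w|$ is favored. Every other subdivision contributes $1+O(m\rho)$, doubled if the class of $w$ is split. Hence
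$$1\le\beta_w\le2\rho^{-1}2^s,$$
where $s$ is the number of splits of the class of $w$. The split positions decrease strictly. So $s\le|w|$, and after $s$ splits all remaining words of length $|w|$ share the last $s$ letters of $w$.

In particular $\mu_w\beta_w\le\rho$. By induction over the generations, this shows that cells fit into their tiles and justifies the factor $1+O(m\rho)$ in tiles that contain a cell. All proportions are dyadic with denominators at most $D$, so the number of tiles in each block and buffer is a multiple of $\sqrt R$. By backward induction, the density of $Z_w$ is in $(\mu_w\beta_w/2,\mu_w\beta_w]$ in a tile carrying $w$, and it is zero in other tiles. The cells thus have total length at most $2\pi\sum\mu_w=o(1)$.

The $v$-tiles are the tiles in which $v$ is a leaf for the first time. Together with $\mathcal P_v$ they partition $\T$. They fill entire blocks and buffers (or all of $\T$, if $|v|=m$), and we group them into arcs $Q$ within these.

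Let $v=q1$, $w\succeq q0$ and $d=|w|-|v|$. After $d+1$ splits of the class of $w$, no word $x\succeq v$ of length $|w|$ remains. After $d$ further generations in which $w$ survives, $v$ itself is gone. So $s\le2d$ in any tile carrying both words. This proves (a).

\emph{4. Distances.} Following the buffers next to a cell $I\in\mathcal P_v$ with label $w$ for $|w|-|v|$ generations leads to $v$-tiles of length $t_{I,|v|}$. This is the first claim in (b).

A block of $v$-tiles of length $t$ is flanked by buffers of length $\rho R^2t$, which contain no cell of $\mathcal P_v$. Now let $e$ be an endpoint of a buffer of $v$-tiles of length $t$, carrying $\mathcal S$. Go back to the first generation in which $e$ is an endpoint of a tile. In each later generation, the tiles at $e$ shrink by $R^3$ and lose all their leaves. There are three cases.
\begin{itemize}
\item The point $e$ first separated two tiles of the same block, the same buffer or the initial generation, or it separated a block on our side from a buffer. Then the buffer across $e$ has length at least $\rho R^2t$, and its tiles carry a subset of $\mathcal S$.
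\item It first separated a buffer on our side from a block. Then the tile across $e$ has length $Rt$. Its buffer at $e$ has length at least $\rho Rt$, with tiles carrying a subset of $\mathcal S$.
\item It is an endpoint of a cell $I$. Then $I\in\mathcal P_v$, $t=t_{I,|v|}$ and $|I|\ge R^3t/D$.
\end{itemize}
Since $\rho R\ge10\sqrt R$, (b) follows.
\end{proof}

\subsection{Proof of Theorem \ref{lower}}
We describe a family of polynomials, select one by a fixed point theorem, and then follow its unwinding. Steps are indexed by the words of $\mathcal T$ in lexicographic order, starting with $G_\emptyset=G_0$ in the original numbering. Thus the step after a word $q$ of length less than $m$ is $q0$. Put
$$n=R^{17m},\qquad\varepsilon_k=\exp(-10^{-k-1}D)\quad(0\le k\le m+1).$$
By the choice of $D$, both $n^{100}$ and $\exp(100b_v/\mu_v)$ are less than $\varepsilon_k^{-1/1000}$.

For a cell $I$, let $I[s]$ be $I$ with an arc of length $s$ removed at each end. If $I$ has label $w$ and $-1\le k<|w|$, put
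$$y_{I,k}=10\sqrt R\,t_{I,k},\qquad M_{I,k}=\lceil D^2/t_{I,k}\rceil.$$
Let $\kappa_{I,s}$ be the convolution of $1_{I[s]}$ with the periodized Gaussian of standard deviation $s/D$. It is within $e^{-D}$ of $1$ on $I[5s/4]$ and within $e^{-D}$ of $0$ off $I[3s/4]$. Its Fourier coefficients of order at least $D^2/s$ in absolute value have moduli summing to at most $e^{-D}$. It extends holomorphically, with $|\kappa_{I,s}(r\zeta)|\le2\kappa_{I,s}(\zeta)$ for $\zeta\in\T$ and $|\log r|\le s/D$.

\medskip
\textbf{The family.} There are two kinds of parameters:
\begin{itemize}
\item for each word $v$ and each $v$-tile $J$, a number $\xi_{v,J}\in[2b_v,4b_v/\mu_v]$;
\item for each $v$ ending in $1$ and each $I\in\mathcal P_v$, a holomorphic function $E_{I,v}$ on the annulus $|\log|z||<1/M_{I,|v|-1}$ with $|E_{I,v}|\le\alpha_v^2$.
\end{itemize}
For the other words $v$ we put $E_{I,v}=0$. Let $I$ be a cell with label $w$, lying in the $w$-tile $J$. Start from the constant $F^*_{I,w}=\exp(-\xi_{w,J})$. For $v\prec w$, with $v'$ the next longer prefix of $w$, define
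\begin{equation}\label{design}
F_{I,v}=\alpha_v+z^{M_{I,|v|}}F^*_{I,v'},
\end{equation}
and let $F^*_{I,v}$ be the outer function, positive at $0$, with modulus $|F_{I,v}+E_{I,v}|$ on $\T$.

By downward induction, $F_{I,v}=\alpha_v(1+O(\alpha_v))$ for $\log|z|<1/(2M_{I,|v|})$, and $F^*_{I,v}$ is holomorphic and equals $\alpha_v(1+o(1))$ for $\log|z|<1/(2M_{I,|v|-1})$. Indeed, the $k$-th Fourier coefficient of $\log|(F_{I,v}+E_{I,v})/\alpha_v|$ is $O(\alpha_v\exp(-|k|/M_{I,|v|-1}))$, and $n\alpha_v=o(1)$.

The function
$$1+\sum_I\kappa_{I,2t_{I,-1}}\,(F^*_{I,\emptyset}-1)$$
is holomorphic and $O(n)$ for $|\log|z||<R^{-16m}/(4D^2)$. It is therefore within $e^{-D}$ of its Fourier partial sum of order $n/2$. Let $f$ be $z^{n/2}$ times this partial sum. Then $\deg f\le n$, and
\begin{equation}\label{init}
\begin{gathered}
e^{-D}\le|f|\le1+o(1)\ \mbox{ on }\T,\qquad|f|=1+o(1)\ \mbox{ off the cells},\\
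\big||f|-|F^*_{I,\emptyset}|\big|\le\varepsilon_0\ \mbox{ on }I[y_{I,-1}].
\end{gathered}
\end{equation}

\medskip
\textbf{Choice of parameters.} We want $G_v$ to be close to $F_{I,v}$ on the cells of $\mathcal P_v$. The functions $E_{I,v}$ will make the modulus right, and the numbers $\xi_{v,J}$ will make the argument right. For $v=q1$ and $I\in\mathcal P_v$, define
$$S_v=\sum_{q0\le l<v}a_l\Theta_{q0,l},\qquad\Delta_{I,v}(E')=\big\|G_{q0}E'-S_v(F_{I,v}+E_{I,v})\big\|_{L^2(I[5y_{I,|q|}])}.$$
For every $v$ put
$$g_v=u_v+b_v-\sum_{I\in\mathcal P_v}\kappa_{I,2t_{I,|v|}}\log|F_{I,v}/\alpha_v|.$$
If a $v$-tile $J$ is adjacent to a cell of $\mathcal P_v$, let $J^+$ be $J$ extended by $3|J|$ into that cell. Otherwise let $J^+=J$. Let $Q^+=\bigcup_{J\subset Q}J^+$, with angular coordinate $\theta$, and define
$$\Delta_{v,Q}(\xi')=\|G_v\|_2\sum_{k=0}^D\Big|\int_{Q^+}\Big(g_v+\sum_{J\subset Q}(\xi_{v,J}-\xi'_J)1_{Z_v\cap J}\Big)\theta^k\,d\theta\Big|.$$
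Here $E'$ and $\xi'$ range over the same sets as the corresponding parameters.

We use the following form of the Fan--Glicksberg theorem \cite{fan,glick}. Let $X$ be a finite product of nonempty compact convex sets $X_i$ in locally convex spaces, and let $\Delta_i:X_i\times X\to\mathbb R$ be continuous and convex in the first variable. Then there is $x\in X$ such that each $x_i$ minimizes $\Delta_i(\cdot,x)$.

Our parameter sets are convex, and compact under locally uniform convergence. The polynomial $f$ depends continuously on the parameters. By Hurwitz's theorem, so does each $G_l$. Then $a_l\Theta_{il}$ varies continuously in $L^2$: the Blaschke factors converge almost everywhere if the limiting $G_l$ is nonzero, and otherwise $a_l\to0$. Finally, $\|G_v\|_2u_v$, read as $0$ when $G_v=0$, varies continuously in $L^1$. This is because $\log|G|$ is bounded in $L^2$ over polynomials of degree at most $n$ and norm $1$.

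We may therefore fix parameters for which every $E_{I,v}$ minimizes $\Delta_{I,v}$ and every $(\xi_{v,J})_{J\subset Q}$ minimizes $\Delta_{v,Q}$.

\begin{lemma}\label{orbit}
For these parameters and every $v\in\mathcal T$,
$$|a_v-\alpha_v|\le\tfrac12\varepsilon_{|v|+1},\qquad|G_v-F_{I,v}|\le\tfrac12\varepsilon_{|v|+1}\ \mbox{ on }I[y_{I,|v|}]\quad(I\in\mathcal P_v).$$
\end{lemma}

\begin{proof}
Assume this for all words before $v$, and write $\varepsilon=\varepsilon_{|v|}$. The earlier coefficients sum to $o(1)$. By \eqref{init} and \eqref{mono}, for $l\le v$ we have $|G_l|\le2$ in $\D$ and $|u_l|\le1$ on the part of $\T$ outside the cells.

\emph{1. The state of a cell.} Let $I$ be any cell, with label $w$ and lying in the $w$-tile $J$. If $w\ge v$, let $v'$ be the shortest prefix of $w$ with $v'\ge v$. If $w<v$, let $v'=w$. Put $k=|v'|-1$, $y=y_{I,k}$, $M=M_{I,k}$ and
$$U=\{r\zeta:\ \zeta\in I[2y],\ e^{-1/M}<r<1\}.$$
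Let $i=q0$ if $v'$ has parent $q$, and $i=\emptyset$ if $v'=\emptyset$. By \eqref{design} and the induction hypothesis for $q$, or by \eqref{init},
\begin{equation}\label{start}
\big||G_i|-|F^*_{I,v'}|\big|\le\varepsilon_{|v'|}\qquad\mbox{on }I[y].
\end{equation}
Let $b^*=b_{v'}$ if $v'\ne w$, and $b^*=\xi_{w,J}$ if $v'=w$. We claim that for $i\le l\le v$,
\begin{equation}\label{state}
u_l=-b_I(l)+O(1)\ \mbox{ on }I[y]\cup U,\qquad\mbox{where }b_I(l)=\min\big(b^*,\min_{i\le x<l}b_x\big).
\end{equation}

At points of $U$, the set $\T\setminus I[y]$ has harmonic measure at most $C/(My)\le1/D$. So the upper bound on $U$ always follows from the upper bound on $I[y]$. For $l=i=\emptyset$ the lower bound follows in the same way from \eqref{init}. For $l=i=q0$, the function $G_q-a_q-z^MF^*_{I,v'}$ is bounded by $3$ in $\D$ and by $\varepsilon_{|v'|}$ on $I[y]$. It is thus bounded by $3\varepsilon_{|v'|}^{1/2}$ on $U$, and $|G_i|\ge|G_q-a_q|$ gives the lower bound.

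For later $l$, we check that $b_x$ and $b_I(x)$ differ by a factor at least $2$ at each step $x$.
\begin{itemize}
\item If $i\le x<v'$, then $v'=q1$ and $x\succeq q0$, so $b_x\ge b_{q0}\ge25b^*$.
\item If $x=w$, then $b^*\ge2b_w$.
\item If $x>w$, then $b_I(x)=b_{x'}$ for some $w\le x'<x$. If $x\succ x'$, then $b_x\ge100b_{x'}$. Otherwise $x'\succeq p0$ and $x\succeq p1$ for some word $p$. Since $b_{p1}\le b_{x'}/100$, the minimality of $b_{x'}$ forces $x=p1$.
\end{itemize}
All these numbers are at least $2^m$. Hence one of $|G_x|$ and $a_x$ exceeds the other by a factor at least $c\exp(2^m)$ on $I[y]\cup U$. The next modulus equals $|G_x-a_x|$ on $\T$ and is at least that in $\D$. There are fewer than $2^{m+1}$ steps, so \eqref{state} follows.

Apply the Poisson formula to $\log2-u_v\ge0$ at the points of $U$ with $r=e^{-1/(2M)}$ above the ends of $I[2y]$. The kernel is at least $c/(My^2)$ on the neighboring end of $I$. This gives
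\begin{equation}\label{ends}
\int_{I\setminus I[y]}(|u_v|+D)\,d\theta\le CDMy^2\le t_{I,k+1}/R\le|I|.
\end{equation}

\emph{2. The modulus.} Let $I\in\mathcal P_v$, so that $v'=v$ in part 1, and write $F=F_{I,v}$. We claim that
\begin{equation}\label{modulus}
\big||G_v|-|F|\big|\le\varepsilon^{1/2}\qquad\mbox{on }I[5y].
\end{equation}
Unless $v=q1$, we have $i=v$ and $E_{I,v}=0$, so this follows from \eqref{start}.

Let $v=q1$ and $\Phi=F+E_{I,v}$. On $U$, the moduli of $\Phi$ and of $G_l$ for $i\le l\le v$ are comparable to $\alpha_v$. Also $\sum_{i\le l<v}a_l\le\alpha_v^{10}$. By \eqref{id}, $|\Theta_{il}|\ge c$ on $U$. Let $\psi\in H^2$ be real at $0$ and have real part $1_{I[y]}\log|G_i/\Phi|$ on $\T$. By \eqref{start}, both $\|\operatorname{Re}\psi\|_\infty$ and $\|\psi\|_2$ are at most $\varepsilon^{0.99}$.

The functions $\Theta_{il}\Phi e^\psi/G_i$ are holomorphic in $U$. Their moduli are bounded above and below and tend to $1$ at $I[2y]$. By Schwarz reflection,
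$$Y=S_v\Phi e^\psi/G_i$$
extends holomorphically to the part of the annulus $|\log|z||<1/M$ over $I[2y]$, with $|Y|\le C\alpha_v^{10}$.

Multiply $Y$ by $\kappa_{I,4y}$ and by a piecewise linear function of $\theta$ that is $1$ on $I[3y]$ and $0$ off $I[2y]$. The product is defined on the whole annulus, and its $\bar\partial$-derivative is $O(ne^{-D})$. Subtracting the Cauchy transform of this derivative gives an admissible holomorphic $E'$ with $E'-Y=O(ne^{-D})$ on $I[5y]$. Since $G_iY-S_v\Phi=S_v\Phi(e^\psi-1)$, minimality yields
$$\Delta_{I,v}(E_{I,v})\le\Delta_{I,v}(E')\le\varepsilon^{0.99}.$$
Now $G_iE_{I,v}-S_v\Phi=(G_i-S_v)\Phi-G_iF$, and $|G_i-S_v|=|G_v|$ on $\T$. With \eqref{start}, it follows that $|G_v|-|F|$ has norm at most $\varepsilon^{0.98}$ in $L^2(I[5y])$. This function is $Cn$-Lipschitz and the arc has length at least $1/n$, which gives \eqref{modulus}.

\emph{3. The tiles.} Fix $Q$, with $v$-tiles of length $t$, and put $g=g_v+\sum_{J\subset Q}\xi_{v,J}1_{Z_v\cap J}$. We claim that for every tile $J\subset Q$,
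\begin{equation}\label{tile}
\int_{J^+}|g-b_v1_J|\,d\theta\le b_vt/4.
\end{equation}
By \eqref{state} and \eqref{ends}, the set $J^+\setminus J$ contributes $O(t)$. On $J$ we have $g-b_v=u_v+\xi_{v,J}1_{Z_v}+o(1)$. Up to a further $O(t)$, the integral is therefore at most $\sum b_I(v)|I|$, summed over the cells $I\subset J$ with labels $w\ne v$. These labels do not extend $v$, which leaves three cases.
\begin{itemize}
\item If $w>v$, then $v'=q1$ and $v\succeq q0$, so $b_I(v)\le b_{q0}/25\le b_v/25$.
\item If $w$ is the parent of $v$ or precedes it, then $b_I(v)\le b_v/100$.
\item Otherwise $v=q1$ and $w\succeq q0$. Put $d=|w|-|v|$. The word $x=q01\dots1$ of length $|w|$ satisfies $w\le x<v$, so $b_I(v)\le100^{d+1}b_v/\mu_v$. Also $\mu_w\le\rho^{3d+3}\mu_v$.
\end{itemize}
By Lemma \ref{geo}(a), the cells in the last case contribute at most
$$b_vt\sum_{d\ge0}2^d\cdot2\rho^{-1}4^d\rho^{3d+3}\cdot100^{d+1}=O(\rho^2b_vt).$$
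This proves \eqref{tile}.

\emph{4. Vanishing moments.} Define $\xi^0_J$ by $\xi^0_J|Z_v\cap J|=\int_{J^+}g$. For a real polynomial $P$ in $\theta$ of degree at most $D$, let $\|P\|=\sup_{Q^+}|P|$, let $P_J$ be its mean over $Z_v\cap J$, and put
$$\mathcal L(P)=\int_{Q^+}\Big(g-\sum_J\xi_J^01_{Z_v\cap J}\Big)P\,d\theta.$$
The bracket has integral zero on each $J^+$. By Markov's inequality, $P$ oscillates by at most $CD^2R^{-1/2}\|P\|$ on each $J^+$. Hence
$$|\mathcal L(P)|\le CD^2b_vt\|P\|,\qquad\sum_J|P_J|\ge c\sqrt R\,D^{-2}\|P\|.$$
By the Hahn--Banach theorem, $\mathcal L(P)=\sum_J\lambda_JP_J$ with $|\lambda_J|\le CD^4R^{-1/2}b_vt$.

Put $\xi'_J=\xi^0_J+\lambda_J/|Z_v\cap J|$. By \eqref{tile}, $\xi'_J|Z_v\cap J|$ lies between $b_vt/2$ and $2b_vt$. So $\xi'$ is admissible by Lemma \ref{geo}(a), and $\Delta_{v,Q}(\xi')=0$. Since $G_v\ne0$, minimality shows that $g_v$ is orthogonal on every $Q^+$ to all polynomials in $\theta$ of degree at most $D$.

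\emph{5. The argument.} The arcs $Q^+$ and the arcs $I[3t_{I,|v|}]$, $I\in\mathcal P_v$, partition $\T$. On the latter arcs $|g_v|\le\varepsilon^{0.49}$ by \eqref{modulus}. The conjugate function of this part of $g_v$ is $O(\varepsilon^{0.49})$ in $L^2$.

By Lemma \ref{geo}(b), every $Q^+$ is at distance at least $4|Q^+|$ from every $I[y_{I,|v|}]$ with $I\in\mathcal P_v$. Subtract from the conjugate kernel its Taylor polynomial of degree $D$. Since $\int_{Q^+}|g_v|\le D|Q^+|$, part 4 shows that the conjugate function of $g_v1_{Q^+}$ is $O(D2^{-D})$ on these arcs. There are at most $n$ arcs $Q^+$.

Finally, $\log(F_{I,v}/\alpha_v)$ is bounded by $1$ and has spectrum in $[M_{I,|v|},\infty)$. Its product with the real function $\kappa_{I,2t_{I,|v|}}$ is thus within $e^{-D}$ of a bounded holomorphic function vanishing at $0$. Since $\log G_v$ has real part $u_v$ and is real at $0$, we conclude that
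$$\log a_v=-b_v+O(\varepsilon^{0.49}),\qquad\|\log G_v-\log F_{I,v}\|_{L^2(I[y_{I,|v|}])}=O(\varepsilon^{0.49}).$$
The same $L^2$ bound holds for $G_v-F_{I,v}$. This function is $Cn$-Lipschitz, so it is bounded on the arc by $\varepsilon^{1/4}\le\frac12\varepsilon_{|v|+1}$. The induction is complete.
\end{proof}

By Lemma \ref{orbit}, the first $2^{m+1}-1$ coefficients of $f$ are at most $2\exp(-2^m)$. By \eqref{init}, both $\|f\|_\infty$ and $\|f\|_2$ are $1+o(1)$. Given a large degree $n$, take the largest $m$ with $R^{17m}\le n$. Then $\log n=O(m^3\log m)$, so $m\ge c(\log n/\log\log n)^{1/3}$ and $\exp(-2^m)=o(n^{-100})$. Dividing $f$ by $\|f\|_\infty$ proves Theorem \ref{lower}. \qed

\subsection{Proof of Theorem \ref{main}}
The upper bound is Theorem \ref{upper} with $p=\infty$. For the polynomial of Theorem \ref{lower}, \eqref{mono} gives $\|G_k\|_2=1-o(1)>\varepsilon$ for all $k\le\exp(c(\log n/\log\log n)^{1/3})$. This is the lower bound. \qed

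\begin{thebibliography}{99}
\bibitem{cp} R. R. Coifman and J. Peyri\`ere, Phase unwinding, or invariant subspace decompositions of Hardy spaces, J. Fourier Anal. Appl. 25 (2019), 684--695.
\bibitem{cp2} R. R. Coifman and J. Peyri\`ere, Blaschke products and unwinding in higher dimensions, arXiv:2603.07258.
\bibitem{cs} R. R. Coifman and S. Steinerberger, Nonlinear phase unwinding of functions, J. Fourier Anal. Appl. 23 (2017), 778--809.
\bibitem{csw} R. R. Coifman, S. Steinerberger and H.-T. Wu, Carrier frequencies, holomorphy, and unwinding, SIAM J. Math. Anal. 49 (2017), 4838--4864.
\bibitem{fan} K. Fan, Fixed-point and minimax theorems in locally convex topological linear spaces, Proc. Nat. Acad. Sci. USA 38 (1952), 121--126.
\bibitem{garnett} J. B. Garnett, Bounded Analytic Functions, Academic Press, 1981.
\bibitem{glick} I. L. Glicksberg, A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points, Proc. Amer. Math. Soc. 3 (1952), 170--174.
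\bibitem{hayman} W. K. Hayman, Meromorphic Functions, Clarendon Press, 1964.
\bibitem{lnx} M. Lukianchikov, V. Nazarchuk and C. Xue, Iterative variable-Blaschke factorization, arXiv:1810.01458.
\bibitem{nahon} M. Nahon, Phase Evaluation and Segmentation, Ph.D. thesis, Yale University, 2000.
\bibitem{qian} T. Qian, Intrinsic mono-component decomposition of functions: an advance of Fourier theory, Math. Methods Appl. Sci. 33 (2010), 880--891.
\bibitem{sw} S. Steinerberger and H.-T. Wu, On zeroes of random polynomials and applications to unwinding, arXiv:1807.05587.
\bibitem{sumry} S. Steinerberger and H.-T. Wu, Blaschke unwinding, project proposal for SUMRY, Yale University, 2018.
\end{thebibliography}

\end{document}
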